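\documentclass[10pt,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\begin{document}
\title{Optimal Error Exponents for Concurrent Beam Acquisition in Stationary and Abruptly Changing Environments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A base station must find the aligned beam among $N$ within $T$ slots. In each slot it divides its power equally over a group of beams, and the received power is Gaussian with variance proportional to its mean. For this model, Ghatak proposed concurrent beam exploration (\texttt{CBE}) and bounded its beam selection error. We give an explicit error exponent $E^*$ that no policy can exceed, and a policy, runner-up beam exploration (\texttt{RBE}), that attains at least $(1-10/N)E^*$ for all gains and noise levels. It attains $E^*$ exactly if $N\ge 1+8\sqrt{G/g-1}$, where $G/g$ is the ratio of main-lobe to sidelobe gain, and also if the noise or the sidelobe gain is small enough. In these cases the least possible error probability is $\exp(-E^*T\pm O(\sqrt T))$. The exponent of \texttt{RBE} is always at least $\frac12\log_2N$ times that of \texttt{CBE}, and for fixed gains and noise the ratio is $\Omega(N\log N)$.

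We then let the aligned beam be blocked until an unknown slot $t_{\rm c}$. A variant of \texttt{RBE} that knows neither $t_{\rm c}$ nor $T$ attains every exponent below $(1-10/N)E^*$ in the elapsed time $T-t_{\rm c}$. A policy that is told both cannot exceed $E^*$.
\end{abstract}

\section{Introduction}
\subsection{Context and Background}
A millimeter wave link can carry data only after the base station has found a beam that points at the user, and the frame structure sets a deadline for this search. Activating several beams together tests more directions per slot, but leaves less power for each. This paper asks how fast the beam selection error can decay with the deadline when the groups are chosen in the best way.

\subsection{Related Work}
{\bf On bandit methods for beam acquisition:} Wei {\it et al.}~\cite{wei} modeled the received power as a heteroscedastic Gaussian reward and treated the fixed-confidence problem. Ghatak~\cite{ghatak} treated the fixed-budget problem with one beam of gain $G$, all others of gain $g$, and noise level $\sigma^2$. His algorithm \texttt{CBE} activates $\log_2N$ fixed groups of $N/2$ beams, one for each bit of the beam index. Theorem~1 of~\cite{ghatak} bounds its error by
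\begin{equation}
L_{\rm CBE}\,\log_2N\,\exp\left(-\frac{GT}{2N\sigma^2\log_2N}\right),\label{eq:old}
\end{equation}
where the prefactor $L_{\rm CBE}$ itself depends on $T$ and $g$. For an abrupt change, that paper analyzes sequential halving~\cite{karnin} and a hybrid policy, \texttt{K-SHES}. Parupudi and Ghatak~\cite{parupudi} carried the same grouping over to arms with unequal means and averaged rewards.

{\bf On search under a deadline:} Nitinawarat {\it et al.}~\cite{nav} found the best non-adaptive exponent for general controlled hypothesis testing, and bounded the adaptive one. In our model their upper bound does not depend on $N$, whereas the true exponent is of order $1/N$. Casta\~n\'on~\cite{castanon} showed that, under a symmetry assumption on the two observation laws, it is optimal to probe either of the two most likely cells. Doerks {\it et al.}~\cite{doerks} recently proved that following the leader and following the runner-up are both optimal for Brownian scanning over a fixed horizon. These two results concern symmetric noise and do not cover pooled measurements. Pooled search with size-dependent noise is studied in~\cite{kaspi,chiu}, where the adaptive schemes stop at a random time.

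{\bf On changing environments:} Quickest detection with controlled sensing~\cite{vfm} minimizes a detection delay under a false alarm constraint. Baby {\it et al.}~\cite{baby} identify the best arm at a target time, with a budget that is optimal up to polylogarithmic factors. Their learner reads each reward stream starting from the target time.

{\bf On the tools used here:} Proving a converse by tilting the observation law according to the history is Berlekamp's approach to feedback coding~\cite{berlekamp}. Choosing inputs from a power of the likelihoods goes back to Zigangirov~\cite{zigangirov} and D'yachkov~\cite{dyachkov}; see also~\cite{nz}. We also use the regret bound for online gradient descent~\cite{zinkevich} and a recursion of Shiryaev--Roberts type~\cite{shiryaev,roberts}.

\subsection{Motivation}
The bound \eqref{eq:old} has no matching converse, and to our knowledge the optimal exponent of its model has not been determined. The model differs from the solved search problems in two ways. The reward law depends on the group size, and the aligned beam raises the variance together with the mean. Both features enter the answer.

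\subsection{Contributions and Organization}
\begin{itemize}
\item We prove a lower bound on the error of every policy, with an explicit exponent $E^*$. The policy \texttt{RBE} attains $E^*$ for large codebooks, for weak noise and for weak sidelobes. It attains $(1-10/N)E^*$ in all cases (Theorem~\ref{thm:main}).
\item We show that \texttt{RBE} multiplies the exponent of \texttt{CBE} by at least $\frac12\log_2N$, and by $\Omega(N\log N)$ for fixed gains and noise (Corollary~\ref{cor:cbe}).
\item We keep the factor $1-10/N$ when a blockage clears at an unknown time, with a prefactor that depends on neither that time nor the deadline (Theorem~\ref{thm:change}).
\end{itemize}
Section~\ref{sec:model} fixes the model. Sections~\ref{sec:stat} and~\ref{sec:change} treat the two environments, Section~\ref{sec:num} evaluates the formulas, and Section~\ref{sec:conc} lists what remains open. The longer proofs are in the appendices.

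\section{System Model and Problem Statement}\label{sec:model}
There are $N\ge3$ beams. An unknown beam $\theta$ has gain $G$, and the others have gain $g$, where $G>g>0$. As for \texttt{CBE}, the values of $G$, $g$ and $\sigma^2>0$ are known. In slot $t$, a policy activates a nonempty group $S_t$ with equal power per beam. Given the past and $S_t$, the received power is
\begin{equation}
R_t\sim\mathcal N(\mu,2\sigma^2\mu),\qquad \mu=g+\frac{G-g}{|S_t|}\one\{\theta\in S_t\}.\label{eq:model}
\end{equation}
For $|S_t|=N/2$, these are the two laws from which \eqref{eq:old} is derived. A policy may be randomized and may use all earlier rewards. After $T$ slots it returns a beam $\hat\theta$. Table~\ref{tab:not} collects the notation.

\subsection{Stationary Environment Problem}
Here \eqref{eq:model} holds in every slot. The beam selection error of a policy $\mathcal Z$ is
\[
\mathcal P^{\mathcal Z}_{\rm NC}(T)=\max_\theta\mathbb P_\theta(\hat\theta\ne\theta),
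\]
and its exponent is $\liminf_{T\to\infty}-\frac1T\ln\mathcal P^{\mathcal Z}_{\rm NC}(T)$.

\subsection{Abruptly Changing Environment Problem}
Here beam $\theta$ is blocked, and has gain $g$, in the slots $t\le t_{\rm c}$. Afterwards \eqref{eq:model} holds. The slot $t_{\rm c}\in\{0,\dots,T-1\}$ is unknown, and we write $\mathcal P^{\mathcal Z}_{\rm C}(T,t_{\rm c})$ for the error.

\begin{table}[ht]
\centering
\begin{tabular}{|c|l|}
\hline
\textbf{Symbol}&\textbf{Definition}\\ \hline
$\Gamma,\ \kappa$&$\Gamma=G/g-1$ and $\kappa=g/(4\sigma^2)$.\\
$z_k,\ L_k$&$z_k=\Gamma/k$ and $L_k=\ln(1+z_k)$.\\
$Q$&Reward law of a group without $\theta$; its mean is $g$.\\
$P_k$&Reward law of a group of size $k$ containing $\theta$; its mean is $g(1+z_k)$.\\
$\ell_k,\ Y_t$&$\ell_k=\ln(dP_k/dQ)$ and $Y_t=\ell_{|S_t|}(R_t)$.\\
$x_i(t)$&Log-likelihood of beam $i$: $x_i(t)=\sum_{r\le t}Y_r\one\{i\in S_r\}$.\\
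$\mathbb Q$&Law of the experiment when all rewards are drawn from $Q$, so that $d\mathbb P_i/d\mathbb Q=e^{x_i(T)}$.\\ \hline
\end{tabular}
\caption{Notation}\label{tab:not}
\end{table}

\section{Runner-Up Exploration for the Stationary Environment}\label{sec:stat}
\subsection{Rewards}
The log-density of $\mathcal N(\mu,2\sigma^2\mu)$ at $y$ is
\begin{equation}
-\frac{y^2}{4\sigma^2\mu}+\frac{y}{2\sigma^2}-\frac{\mu}{4\sigma^2}-\frac12\ln(4\pi\sigma^2\mu).\label{eq:dens}
\end{equation}
For $s\in[0,1]$ we write $u=1-s$ throughout. By \eqref{eq:dens}, the law proportional to $e^{s\ell_k}dQ$ belongs to the same family, with $\mu=g(1+z_k)/(1+uz_k)$. Comparing normalizing constants gives
\begin{equation}
J_k(s):=-\ln\E_Q e^{s\ell_k}=\kappa A(z_k,s)+\tfrac12h(z_k,s),
\end{equation}
where
\[
A(z,s)=\frac{suz^2}{1+uz}=1+sz-\frac{1+z}{1+uz},\qquad h(z,s)=\ln(1+uz)-u\ln(1+z).
\]
The following lemma compares groups of different sizes.

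\begin{lemma}\label{lem:J}
Let $1\le j\le k$ and $0<s\le1$.
\begin{enumerate}
\item[(a)] $J_k$ is strictly concave on $[0,1]$ and vanishes at both ends. Also $J_j\ge J_k$.
\item[(b)] Let $s\le k/(k+1)$. If $j=1$, or if $3j\le k$ and $ju\le1$, then $J_j(s')\ge J_k(s)$ for all $s'\in[s,1-s/k]$. Moreover, $J_k(1-s)\ge J_k(s)$ whenever $s\le1/2$.
\item[(c)] If $0<s'\le s$ and $s'L_j\ge sL_k$, then $J_j(s')\ge J_k(s)$.
\item[(d)] If $J_j'(s)\le0$, then $sL_j\ge\ln(1+z_j/e)$.
\item[(e)] Let $j\ge2$ and $J_j'(s)\le0$. If $L_j\le1$ or $j\ge2L_j^2+2$, then $J_{j-1}\big(\frac{j-1}{j}s\big)\ge J_j(s)$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
The proof is in Appendix~\ref{app:J}.
\end{IEEEproof}

Let $s_k^*$ maximize $J_k$, so that $C_k=J_k(s_k^*)$ is the Chernoff information of $P_k$ and $Q$. Part (b) gives $s_k^*\ge1/2$. Part (a) gives $J_k(\alpha s)\ge\alpha J_k(s)$ for $\alpha\in[0,1]$, which we use often.

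\subsection{Characterization of the Exponent}
For $a\in[0,1]$ define
\begin{equation}
F(a)=\max_{1\le k\le N-1}\ \max_{0\le s\le k(1-a)/(N-1)}J_k(s),
\end{equation}
and let
\begin{equation}
E^*=\max_{0\le a\le1/N}\min\{J_1(1-a),F(a)\}.\label{eq:Estar}
\end{equation}
Here $a$ will be the weight given to the most likely beam. The term $J_1(1-a)$ corresponds to one rival holding the remaining weight, and $F(a)$ to $N-1$ rivals sharing it equally.

\begin{lemma}\label{lem:a}
There is $a^*\in(0,1/N]$ with $J_1(1-a^*)=F(a^*)=E^*$ and $J_1'(1-a^*)\le0$.
\end{lemma}
\begin{IEEEproof}
The function $F$ is continuous and nonincreasing. The inequality $J_1(1-a)\ge F(a)$ fails at $a=0$, and holds at $a=1-s_1^*$ because $F\le C_1$. It also holds at $a=1/N$. Indeed, if $(k,s)$ attains $F(1/N)$, then $s\le k/N\le k/(k+1)$ and $1-1/N\in[s,1-s/k]$, so Lemma~\ref{lem:J}(b) applies.

Let $a^*$ be the least $a$ at which the inequality holds. It is an equality there, and $a^*\le\min\{1/N,1-s_1^*\}$. Thus $J_1(1-a)$ increases on $[0,a^*]$, while $F\le F(a^*)$ beyond $a^*$. Hence $a^*$ attains \eqref{eq:Estar}.
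\end{IEEEproof}

\subsection{Beam Grouping and Selection Strategy}
Fix $a\in(0,1/N]$. For a score vector $X\in(0,\infty)^N$, the \emph{leader} is the index $i$ of its largest entry, with ties broken by index. Define the weights
\begin{equation}
\pi_i=a,\qquad \pi_l=(1-a)\frac{X_l}{\sum_{l'\ne i}X_{l'}}\quad(l\ne i).\label{eq:pi}
\end{equation}
Algorithm~\ref{alg} never activates the leader. It activates the strongest runners-up, and chooses their number anew in each slot.

\begin{algorithm}[ht]
\caption{\texttt{RBE}}\label{alg}
\begin{algorithmic}[1]
\State {\bf Input:} $a\in(0,1/N]$ and $\beta>0$.
\For{$t=1$ to $T$}
\State Compute $\pi$ from \eqref{eq:pi} with the scores $X_l(t-1)=e^{\beta x_l(t-1)}$.
\State For $1\le j\le N-1$, let $c_j$ be the total weight of the $j$ heaviest non-leaders.
\State Choose $j$ to maximize $J_j(c_j)$, activate these $j$ beams, and observe $R_t$.
\EndFor
\State {\bf Return:} the leader of $X(T)$.
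\end{algorithmic}
\end{algorithm}

The value obtained in line 5 is always at least
\[
E(a):=\min\ \max_{1\le j\le N-1}J_j(c_j).
\]
The minimum is over the partial sums $(c_j)$ of all nonincreasing nonnegative sequences of length $N-1$ with total $1-a$.

\subsection{Upper Bound on the Beam Selection Error}
With $i$ the leader of $X$, define the potential
\[
W(X)=\Big(\frac{X_i}{a}\Big)^{a}\Big(\frac{\sum_{l\ne i}X_l}{1-a}\Big)^{1-a}.
\]
The restriction $a\le1/N$ makes a change of leader harmless.

\begin{lemma}\label{lem:W}
We have $\max_{l\ne i}X_l\le W(X)\le\sum_lX_l$. For every $X'\in(0,\infty)^N$, with $\pi$ computed from $X$,
\[
W(X')\le W(X)\sum_l\pi_l\frac{X'_l}{X_l}.
\]
\end{lemma}
\begin{IEEEproof}
Write $W(X)=U_1^aU_2^{1-a}$ as in the definition. Since $a\le1/N$, we have $U_1\ge NX_i\ge U_2\ge\max_{l\ne i}X_l$. This gives the lower bound on $W$. The upper bound is the weighted AM--GM inequality.

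Put $r=U_1/U_2\ge1$. The right side of the last claim equals $r^{a-1}X_i'+r^a\sum_{l\ne i}X'_l$. As $r^{a-1}\le r^a$, this does not increase when $i$ is replaced by the leader of $X'$. It then equals $a\,r^{a-1}U_1'+(1-a)r^aU_2'$, where $U_1',U_2'$ are computed from $X'$. By AM--GM, this is at least $W(X')$.
\end{IEEEproof}

For $\lambda>0$ define the finite constant
\[
B(\lambda)=\frac{e^\lambda}{8}\max_{k\le N}\E_Q\big[(1+e^{\ell_k})(\lambda+|\ell_k|)^2\big].
\]

\begin{lemma}\label{lem:step}
For $0\le s\le m\le1$ and $\beta>0$, let
\[
\varphi(y)=\big(1-m+(m-s)e^{\beta\lambda}+se^{\beta(\lambda+y)}\big)^{1/\beta}.
\]
Then $\E_Q\varphi(\ell_k)\le e^{m\lambda-J_k(s)}+\beta B(\lambda)$ for all $k\le N$.
\end{lemma}
\begin{IEEEproof}
Let $\xi$ take the values $0,\lambda,\lambda+y$ with probabilities $1-m,m-s,s$. Its range has length at most $\lambda+|y|$. With $\delta=\beta(\lambda+|y|)^2/8$, Hoeffding's lemma gives
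\[
\ln\varphi(y)=\beta^{-1}\ln\E e^{\beta\xi}\le m\lambda+sy+\delta.
\]
Hence $(1-\delta)\varphi(y)\le e^{m\lambda+sy}$. Also $\varphi(y)\le e^\lambda(1+e^y)$, so $\varphi(y)\le e^{m\lambda+sy}+\delta e^\lambda(1+e^y)$. Put $y=\ell_k$ and take expectations.
\end{IEEEproof}

\begin{lemma}\label{lem:upper}
Let $B=B(E(a))$ and $\beta=\sqrt{\ln N/(BT)}$. Then
\[
\mathcal P^{\rm RBE}_{\rm NC}(T)\le\exp\big(-E(a)T+2\sqrt{BT\ln N}\big).
\]
\end{lemma}
\begin{IEEEproof}
Put $\lambda=E(a)$ and $V_t=e^{\lambda t}W(X(t))^{1/\beta}$. Lemma~\ref{lem:W} gives $V_0\le N^{1/\beta}$ and $V_t\le V_{t-1}\varphi(Y_t)$, with $m=1$ and $s$ the weight of $S_t$. Since $J_{|S_t|}(s)\ge\lambda$, Lemma~\ref{lem:step} gives $\E_{\mathbb Q}V_T\le N^{1/\beta}e^{\beta BT}$. If $\hat\theta\ne\theta$, then $e^{x_\theta(T)}\le W(X(T))^{1/\beta}$ by Lemma~\ref{lem:W}. Therefore
\[
\mathbb P_\theta(\hat\theta\ne\theta)=\E_{\mathbb Q}\big[e^{x_\theta(T)}\one\{\hat\theta\ne\theta\}\big]\le e^{-\lambda T}N^{1/\beta}e^{\beta BT}.
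\]
Substituting $\beta$ gives the claim.
\end{IEEEproof}

\subsection{Quality of the Selected Group}
It remains to bound $E(a)$. The difficulty is that $J_j$ is not monotone, so adding one beam can take a group from too little weight to too much. Put
\[
\omega_N=\max\Big\{\frac12,1-\frac9N\Big\},\qquad \gamma_N=\frac{N-2}{N-1}\,\omega_N\ \ge\ 1-\frac{10}N.
\]

\begin{lemma}\label{lem:cover}
Let $k\le N-1$, and let $c_1,\dots,c_k$ be the partial sums of a nonincreasing nonnegative sequence, with $c_k\le1-1/N$. If $0<s\le\min\{c_k,k/N\}$, then $\max_{j\le k}J_j(c_j)\ge\omega_NJ_k(s)$.
\end{lemma}
\begin{IEEEproof}
The proof is in Appendix~\ref{app:cover}.
\end{IEEEproof}

Nothing is lost under any one of the following conditions.
\begin{itemize}
\item[] (H1) Large codebook: $N\ge1+8\sqrt{G/g-1}$.
\item[] (H2) Weak noise: $4\sigma^2\le(G-g)g^2/G^2$.
\item[] (H3) Weak sidelobes: $g\le g_0(N,G,\sigma)$, with $g_0$ as in the next lemma.
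\end{itemize}

\begin{lemma}\label{lem:exact}
Under (H1) or (H2), $E(a^*)\ge E^*$. Further, there is $g_0(N,G,\sigma)>0$ such that for $g\le g_0$ the weight $a=1-s_{N-1}^*$ lies in $(0,1/N]$ and satisfies $E(a)\ge C_{N-1}\ge E^*$.
\end{lemma}
\begin{IEEEproof}
The proof is in Appendix~\ref{app:exact}.
\end{IEEEproof}

\subsection{Lower Bound and Main Result}
\begin{lemma}\label{lem:lower}
There is $B'=B'(N,G,g,\sigma)<\infty$ such that $\mathcal P^{\mathcal Z}_{\rm NC}(T)\ge\exp(-E^*T-B'\sqrt T)$ for every policy $\mathcal Z$ and every $T\ge1$.
\end{lemma}
\begin{IEEEproof}
The proof is in Appendix~\ref{app:lower}.
\end{IEEEproof}

Run \texttt{RBE} with the weight from Lemma~\ref{lem:exact} if one of (H1)--(H3) holds, and with $a=1/N$ otherwise. Take $\beta$ and $B$ from Lemma~\ref{lem:upper}, and write $E_{\rm RBE}=E(a)$.

\begin{theorem}\label{thm:main}
For all $N\ge3$, $G>g>0$, $\sigma>0$ and $T\ge1$,
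\[
e^{-E^*T-B'\sqrt T}\ \le\ \inf_{\mathcal Z}\mathcal P^{\mathcal Z}_{\rm NC}(T)\ \le\ \mathcal P^{\rm RBE}_{\rm NC}(T)\ \le\ e^{-E_{\rm RBE}T+2\sqrt{BT\ln N}},
\]
where $B$ and $B'$ do not depend on $T$. If one of (H1)--(H3) holds, then $E_{\rm RBE}=E^*$. In all cases,
\[
E_{\rm RBE}\ge\gamma_NE^*\ge(1-10/N)E^*.
\]
\end{theorem}
\begin{IEEEproof}
The two bounds are Lemmas~\ref{lem:lower} and~\ref{lem:upper}. Letting $T\to\infty$ in them shows that $E(a)\le E^*$ for every $a\in(0,1/N]$. Lemma~\ref{lem:exact} then gives equality under (H1)--(H3).

Now take $a=1/N$, so that $k/N\le c_k\le1-1/N$ for all $k$. Let $(k,s_0)$ attain $F(0)$, and apply Lemma~\ref{lem:cover} with $s=(1-1/N)s_0\le k/N$. This gives $E(1/N)\ge\omega_N(1-1/N)F(0)\ge\gamma_NE^*$.
\end{IEEEproof}

\subsection{Comparison with Other Bounds}
Since the prefactor in \eqref{eq:old} depends on $T$, we first compare with the best exponent that the groups of \texttt{CBE} allow. Let $N\ge4$ be a power of two. Two beams whose indices differ in one bit induce the same reward law, except in the $T/\log_2N$ slots of one group. By Chernoff's theorem~\cite{chernoff}, the best error for testing $P_{N/2}$ against $Q$ from $n$ samples is $e^{-nC_{N/2}+o(n)}$. So, with any decoder, the exponent of \texttt{CBE} is at most
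\[
E_{\rm CBE}:=C_{N/2}/\log_2N.
\]

\begin{corollary}\label{cor:cbe}
For all $G>g>0$ and $\sigma>0$,
\[
E_{\rm RBE}\ge J_1(1/N)\ge\frac{(N-1)(G-g)^2}{4\sigma^2N^2G},\qquad
\frac{E_{\rm RBE}}{E_{\rm CBE}}\ge\max\Big\{\frac12,\frac{(N-1)g^2}{G(g+\sigma^2)}\Big\}\log_2N.
\]
\end{corollary}
\begin{IEEEproof}
Since $E(1/N)\le E^*$, we have $E_{\rm RBE}\ge E(1/N)$, so take $a=1/N$. Then $c_1\in[1/N,1-1/N]$, and Lemma~\ref{lem:J}(b) gives
\[
J_1(c_1)\ge J_1(1/N)\ge\kappa\,\frac{N-1}{N^2}\,\frac{\Gamma^2}{1+\Gamma}.
\]
This is the first claim. From $A\le z^2/4$ and $\partial_zh\le z/4$ we get $C_{N/2}\le(\kappa+\frac14)\Gamma^2/N^2$. Dividing gives the second entry of the maximum.

For the first entry, let $j\le N/2$ be the least index with $c_j\ge1/2$. Concavity gives $J_k(s)\ge sC_k/s_k^*$ for $s\le s_k^*$. If $j=1$, Lemma~\ref{lem:J}(b) yields $J_1(c_1)\ge J_{N/2}(1/2)\ge C_{N/2}/2$. If $j\ge2$ and $c_j\le s_j^*$, then $J_j(c_j)\ge C_j/2$. Otherwise $s_j^*/2\le c_j/2\le c_{j-1}<1/2\le s_j^*$, so $J_{j-1}(c_{j-1})\ge J_j(c_{j-1})\ge C_j/2$. Finally, $C_j\ge C_{N/2}$.
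\end{IEEEproof}

The first claim also shows that $E_{\rm RBE}$ is at least $\frac12(1-\frac1N)(1-\frac gG)^2\log_2N$ times the exponent displayed in \eqref{eq:old}. Lemma~\ref{lem:lower} covers exhaustive search, hierarchical search, sequential halving and every other grouping rule. Under any of (H1)--(H3), none of them has a larger exponent than \texttt{RBE}.

\subsection{Impact of Sidelobe Gain}
For fixed $G$, $g$ and $\sigma$, we have $J_k(k/N)\le E^*\le\max_j jJ_j'(0)/(N-1)$ for every $k<N$. Hence
\[
\lim_{N\to\infty}NE^*=\max_{k\ge1}\ k\Big[\frac{\kappa z_k^2}{1+z_k}+\frac12\Big(L_k-\frac{z_k}{1+z_k}\Big)\Big].
\]
The maximized expression tends to zero as $k\to\infty$. So the group size that determines the exponent stays bounded as the codebook grows.

The opposite happens as $g\to0$ with $N$ fixed. Then $E^*=C_{N-1}\sim\frac12\ln(G/g)$ by \eqref{eq:smallg}, and the optimal exponent is reached by activating every beam except the leader.

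\section{Best Beam Selection in an Abruptly Changing Environment}\label{sec:change}
\subsection{The \texttt{RBE-C} Algorithm}
During a long blockage, the aligned beam accumulates evidence against itself. The variant \texttt{RBE-C} therefore lets each beam start afresh in every slot. It uses $a=1/N$ and parameters $\lambda,\beta,M>0$. It starts from $Z_l(0)=1$ and updates
\begin{equation}
Z_l(t)=Z_l(t-1)\,e^{\beta(\lambda+Y_t\one\{l\in S_t\})}+1,\qquad X_l(t)=Z_l(t)+M.\label{eq:Z}
\end{equation}
Before each slot it computes $\pi$ from $X$ by \eqref{eq:pi}, and sets
\[
p_l=\pi_lZ_l/X_l,\qquad p(S)=\sum_{l\in S}p_l,\qquad m=\sum_lp_l.
\]
The candidate groups consist of the $j$ beams with the largest $p_l$, for $1\le j\le N-1$, taken either among all beams or among the non-leaders. The algorithm activates the candidate that maximizes $J_{|S|}(p(S))$. Whenever it is stopped, it returns the leader.

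\subsection{Analysis for a Single Slot}
\begin{lemma}\label{lem:sub}
The selected group satisfies $J_{|S|}(p(S))\ge m\gamma_NE^*$.
\end{lemma}
\begin{IEEEproof}
Let $(k,s_0)$ attain $F(0)$, and put $s=m\frac{N-2}{N-1}s_0$. Then
\[
s\le mk\frac{N-2}{(N-1)^2}\le\frac{mk}N,\qquad \omega_NJ_k(s)\ge m\gamma_NE^*.
\]
If $m\le1-1/N$, sort all beams by $p_l$. The partial sums satisfy $s\le mk/N\le c_k\le1-1/N$. If $m>1-1/N$, sort the non-leaders. Their total is at most $1-1/N$ and at least $m-1/N\ge m\frac{N-2}{N-1}$, so again $s\le c_k\le1-1/N$. In both cases Lemma~\ref{lem:cover} applies.
\end{IEEEproof}

\subsection{Probability of Beam Selection Error}
\begin{theorem}\label{thm:change}
Let $0<\lambda<\gamma_NE^*$. There are $\beta$, $M$ and $B''$, depending only on $\lambda,N,G,g,\sigma$, such that
\begin{equation}
\mathcal P^{\text{\rm RBE-C}}_{\rm C}(T,t_{\rm c})\le B''e^{-\lambda(T-t_{\rm c})}\qquad\text{for all }0\le t_{\rm c}<T.\label{eq:change}
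\end{equation}
Every policy, even one that knows $t_{\rm c}$ and $T$, has error at least $\exp\big(-E^*(T-t_{\rm c})-B'\sqrt{T-t_{\rm c}}\big)$.
\end{theorem}
\begin{IEEEproof}
The law of the first $t_{\rm c}$ slots does not depend on $\theta$, so they serve only as randomization. The lower bound is therefore Lemma~\ref{lem:lower} with $T-t_{\rm c}$ slots.

For the upper bound, put $\epsilon=\gamma_NE^*-\lambda$. Choose $\beta$ small, and then $M$ large, so that
\[
\rho:=(1+1/M)^{1/\beta}\big(e^{-\epsilon/(2N)}+\beta B(\lambda)\big)<1.
\]
Fix $\theta$ and $t_{\rm c}$. Let $\E$ be the expectation under the true law, and $\mathcal F_t$ the history up to slot $t$. Define
\[
V_t=W(X(t))^{1/\beta},\qquad\Lambda_t=\exp\sum_{t_{\rm c}<r\le t}Y_r\one\{\theta\in S_r\}.
\]
By \eqref{eq:Z}, $X_l(t)\le(1+1/M)\big(Z_l(t-1)e^{\beta(\lambda+Y_t\one\{l\in S_t\})}+M\big)$. Lemma~\ref{lem:W} thus gives $V_t\le(1+1/M)^{1/\beta}V_{t-1}\varphi(Y_t)$, where $\varphi$ uses the current $m$ and $s=p(S_t)$. The ratio $\Lambda_t/\Lambda_{t-1}$ is the conditional density of $R_t$ with respect to $Q$. Hence the following hold, in fact with equality:
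\begin{equation}
\E\Big[\varphi(Y_t)\frac{\Lambda_{t-1}}{\Lambda_t}\Bigm|\mathcal F_{t-1}\Big]\le\E_Q\varphi(\ell_{|S_t|}),\qquad
\E\Big[\frac{\Lambda_{t-1}}{\Lambda_t}\Bigm|\mathcal F_{t-1}\Big]\le1.\label{eq:com}
\end{equation}
Lemmas~\ref{lem:step} and~\ref{lem:sub} now give
\[
\E\Big[\frac{V_t}{\Lambda_t}\Bigm|\mathcal F_{t-1}\Big]\le(1+1/M)^{1/\beta}\big(e^{-m\epsilon}+\beta B(\lambda)\big)\frac{V_{t-1}}{\Lambda_{t-1}}.
\]
If the leader $i$ has $Z_i(t-1)\ge M$, then $m\ge p_i\ge1/(2N)$, and the right side is at most $\rho V_{t-1}/\Lambda_{t-1}$. Otherwise $V_{t-1}\le(2NM)^{1/\beta}$, and the right side is at most $B_0/\Lambda_{t-1}$, where $B_0=(2N(M+1))^{1/\beta}(1+\beta B(\lambda))$. Since $\E[1/\Lambda_{t-1}]\le1$, we obtain $\E[V_t/\Lambda_t]\le\rho\,\E[V_{t-1}/\Lambda_{t-1}]+B_0$. Therefore
\[
\E[V_T/\Lambda_T]\le B'':=V_0+\frac{B_0}{1-\rho}.
\]
As $Z_\theta(t_{\rm c})\ge1$, \eqref{eq:Z} gives $Z_\theta(T)^{1/\beta}\ge e^{\lambda(T-t_{\rm c})}\Lambda_T$. If $\theta$ is not the leader at $T$, then $V_T\ge Z_\theta(T)^{1/\beta}$ by Lemma~\ref{lem:W}. Markov's inequality gives \eqref{eq:change}.
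\end{IEEEproof}

The argument extends to unequal and unknown gains, including the case in which another beam is the best one before the change.

\begin{corollary}\label{cor:robust}
Let the beam means $\mu_l(t)>0$ be arbitrary, subject to $\mu_\theta(t)\ge G$ for $t>t_{\rm c}$ and $\mu_l(t)\le g$ for all other pairs $(l,t)$. Modify \texttt{RBE-C} to activate only the beam with the largest $p_l$. Then \eqref{eq:change} holds, with suitable $\beta,M,B''$, for every $0<\lambda<J_1(1/N)$.
\end{corollary}
\begin{IEEEproof}
The weight $s=\max_lp_l$ lies in $[m/N,1-1/N]$. Lemma~\ref{lem:J}(a,b) gives $J_1(s)\ge mJ_1(1/N)$, which replaces Lemma~\ref{lem:sub}.

By \eqref{eq:dens}, the reward family has a monotone likelihood ratio in $y^2$, and $\ell_1$ increases with $y^2$. So $Y_t$ is stochastically increasing in the mean of the active beam. The function $\varphi(y)$ is nondecreasing, while $\varphi(y)e^{-y}$ and $e^{-y}$ are nonincreasing. Compare with $P_1$ when $\theta$ is active after $t_{\rm c}$, and with $Q$ otherwise. This proves \eqref{eq:com}. The rest of the proof is unchanged, with $\epsilon=J_1(1/N)-\lambda$.
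\end{IEEEproof}

The exponential bound for \texttt{K-SHES} in~\cite{ghatak} requires an early change among the top $K$ beams. Corollary~\ref{cor:robust} requires neither. It does use the two levels $g$ and $G$, which \texttt{K-SHES} does not need.

\section{Numerical Results and Discussion}\label{sec:num}
\subsection{Performance Comparison}
Table~\ref{tab:num} evaluates the formulas for $G/g=33$, about 15~dB, and $\sigma^2=g$. Condition (H1) holds for $N\ge47$, so \texttt{RBE} attains $E^*$ in both rows.

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
$N$&Size $k$ attaining $F(a^*)$&$E^*$&$E_{\rm CBE}$\\ \hline
64&4&0.153&0.012\\
256&5&0.038&0.00082\\ \hline
\end{tabular}
\caption{Exponents in nats per slot, rounded}\label{tab:num}
\end{table}

\subsection{System Design Insights}
\begin{itemize}
\item With appreciable sidelobes and a large codebook, groups of a few beams are much better than groups of $N/2$.
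\item \texttt{RBE} needs one sort and one power report per slot. \texttt{CBE} needs no feedback during the search.
\item The comparisons concern exponents. The constants $B$, $B'$ and $B''$ are not optimized and are not uniform in the model parameters, so the bounds may be loose for short deadlines.
\end{itemize}

\section{Conclusion}\label{sec:conc}
In the concurrent beam model of~\cite{ghatak}, the optimal exponent of the beam selection error equals \eqref{eq:Estar} under any of (H1)--(H3), and \texttt{RBE} attains it. For the remaining parameters, and for an unknown change time, we have determined the optimum only within the factor $\gamma_N\ge1-10/N$. Closing this gap is open, as is the case of unequal power allocation within a group.

\appendices
\section{Proof of Lemma~\ref{lem:J}}\label{app:J}
(a) The second expression for $A$ and the definition of $h$ show that both are strictly concave in $s$. Both vanish at $s=0$ and $s=1$. They are nondecreasing in $z$, because
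\begin{equation}
A=sz\cdot\frac{uz}{1+uz},\qquad\partial_zh=\frac{suz}{(1+uz)(1+z)}.\label{eq:Ah}
\end{equation}

(b) Note that $s\le1-s/k$. By (a), it suffices to prove $J_j(1-s/k)\ge J_k(s)$. For $z>0$,
\[
A\Big(\frac{kz}j,1-\frac sk\Big)=\frac{(k-s)sz^2}{j(j+sz)},\qquad
\frac{d}{dz}h\Big(\frac{kz}j,1-\frac sk\Big)=\frac{(k-s)sz}{(j+sz)(j+kz)}.
\]
These dominate $A(z,s)$ and $\partial_zh(z,s)$, respectively, if
\begin{equation}
(k-s)(1+z)(1+uz)\ge u(j+kz)(j+sz).\label{eq:poly}
\end{equation}
For $A$, this uses $j+kz\ge j(1+z)$. Since $h(0,\cdot)=0$, it is enough to prove \eqref{eq:poly} for all $z>0$. Comparing coefficients, it suffices that
\[
k-s\ge uj^2,\qquad(k-s)(1+u)\ge uj(k+s),\qquad k-s\ge ks.
\]
The third inequality is the hypothesis on $s$.

For $j=1$, the first is clear and the second reads $k\ge s(3-2s)$. This holds for $k\ge2$ because $s(3-2s)\le9/8$, and for $k=1$ because then $s\le1/2$.

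If $3j\le k$ and $ju\le1$, then $uj^2\le j\le k-s$. Also $1+u\ge u(j+1)$ and $(k-s)(j+1)-j(k+s)=k-s(2j+1)\ge0$, which give the second inequality.

The last assertion of (b) is the case $j=k=1$ with $\Gamma$ replaced by $z_k$.

(c) Since $z/\ln(1+z)$ increases, the hypothesis gives $s'z_j\ge sz_k$. Also $(1-s')z_j\ge uz_k$. So $A(z_j,s')\ge A(z_k,s)$ by \eqref{eq:Ah}.

With $L=\ln(1+z)$ we have $h=\ln(s+ue^L)-uL$. This is convex in $L$, concave in $s$, and zero when either variable is zero. Hence $h/(sL)$ is nondecreasing in $L$ and nonincreasing in $s$. It follows that $h(z_j,s')\ge\frac{s'L_j}{sL_k}h(z_k,s)\ge h(z_k,s)$.

(d) Put $z=z_j$, $L=L_j$ and $w=z/(1+uz)$. Then
\[
\partial_sh=L-w,\qquad\partial_sA=z-\frac{z(1+z)}{(1+uz)^2}.
\]
Suppose $w<L$. The inequality $L\le z/\sqrt{1+z}$ then gives $1+uz>\sqrt{1+z}$, so both derivatives are positive, contrary to $J_j'(s)\le0$. Thus $w\ge L$, which rearranges to $sL\ge I(z)$, where
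\[
I(z):=(1+1/z)\ln(1+z)-1=\int_0^1\ln(1+\xi z)\,d\xi.
\]
The integrand is convex in $\ln\xi$ and concave in $\xi$. Jensen's inequality gives
\begin{equation}
\ln(1+z/e)\le I(z)\le\ln(1+z/2),\label{eq:I}
\end{equation}
and (d) follows.

(e) Keep the notation of (d), so that $w\ge L$. For $0\le\epsilon\le1/(j-1)$, let $\tilde z=(1+\epsilon)z$ and $\tilde s=s/(1+\epsilon)$. This path runs from $(z_j,s)$ to $(z_{j-1},\frac{j-1}js)$. The product $\tilde s\tilde z$ is constant and $(1-\tilde s)\tilde z$ increases, so $A$ increases by \eqref{eq:Ah}. Along the path,
\[
\frac{dh}{d\tilde z}=\frac{\tilde s}{1+\tilde z}\big(\tilde w-I(\tilde z)\big),\qquad
\tilde w:=\frac{\tilde z}{1+(1-\tilde s)\tilde z}=\frac{(1+\epsilon)w}{1+\epsilon w}.
\]
From $w\ge L$, from \eqref{eq:I}, and from the tangent to $\ln(1+\cdot)$ at $z$, we get
\[
\tilde w\ge L-\frac{\epsilon L(L-1)}{1+\epsilon L},\qquad I(\tilde z)\le L-\frac{1-\epsilon}2(1-e^{-L}).
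\]
If $L\le1$, then $\tilde w\ge L\ge I(\tilde z)$. If $L>1$ and $j\ge2L^2+2$, then $\epsilon L^2\le(1-\epsilon)/2$, so
\[
\epsilon L(L-1)\le\frac{1-\epsilon}2\Big(1-\frac1L\Big)\le\frac{1-\epsilon}2(1-e^{-L}).
\]
Again $\tilde w\ge I(\tilde z)$. Hence $h$ is nondecreasing along the path.

\section{Proof of Lemma~\ref{lem:cover}}\label{app:cover}
Let $j\le k$ be the least index with $c_j\ge s$. Since the summands are nonincreasing, for $j\ge2$ we have
\begin{equation}
\tfrac{j-1}{j}\,c_j\le c_{j-1}<s.\label{eq:cross}
\end{equation}
We use the first of the following cases that applies.
\begin{enumerate}
\item Suppose $j=1$, or $3j\le k$ and $ju\le1$. Since $s\le c_j\le1-1/N\le1-s/k$, Lemma~\ref{lem:J}(b) gives $J_j(c_j)\ge J_k(s)$.
\item Suppose $J_j'(c_j)>0$. Then $J_j(c_j)\ge J_j(s)\ge J_k(s)$.
\item Suppose $s\le1/3$. By \eqref{eq:cross}, $s\le c_j\le2s\le1-s$. Lemma~\ref{lem:J}(a,b) gives $J_j(c_j)\ge J_j(s)\ge J_k(s)$.
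\item Suppose $3j\le k$. Now $ju>1$, that is, $(j-1)/j>s$. Also $J_j'(c_j)\le0$ and $z_j\ge3z_k$. By \eqref{eq:cross} and Lemma~\ref{lem:J}(d),
\[
c_{j-1}L_{j-1}\ge s\,c_jL_j\ge s\ln(1+z_j/e)\ge sL_k.
\]
Lemma~\ref{lem:J}(c) gives $J_{j-1}(c_{j-1})\ge J_k(s)$.
\item Otherwise $j\ge2$ and $3j>k\ge Ns>N/3$, so $1-1/j\ge\omega_N$. By \eqref{eq:cross} and concavity,
\[
J_{j-1}(c_{j-1})\ge\frac{c_{j-1}}sJ_{j-1}(s)\ge\Big(1-\frac1j\Big)J_k(s)\ge\omega_NJ_k(s).
\]
\end{enumerate}

\section{Proof of Lemma~\ref{lem:exact}}\label{app:exact}
Let $a=a^*$, and let $(k,s)$ attain $F(a^*)=E^*$. For any sequence in the definition of $E(a^*)$, we have $c_k\ge k(1-a^*)/(N-1)\ge s$. Let $j\le k$ be the least index with $c_j\ge s$.

If $j=1$, then $c_1\in[s,1-a^*]$. At both endpoints $J_1\ge E^*$, so $J_1(c_1)\ge E^*$. If $c_j\le s_j^*$, then $J_j(c_j)\ge J_j(s)\ge E^*$. The remaining case is $j\ge2$ and $c_j>s_j^*$, and there \eqref{eq:cross} holds.

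{\bf Condition (H1).} Suppose first that $L_j\le1$ or $j\ge2L_j^2+2$. Put $r=\max\{s,s_j^*\}\le c_j$. Lemma~\ref{lem:J}(e) gives
\[
J_{j-1}\big(\tfrac{j-1}jr\big)\ge J_j(r)\ge J_j(s)\ge E^*.
\]
Also $J_{j-1}(s)\ge E^*$, and $c_{j-1}$ lies between $\frac{j-1}jr$ and $s$. So $J_{j-1}(c_{j-1})\ge E^*$.

Suppose next that $L_j>1$ and $j<2L_j^2+2$, and put $z=z_j>e-1$. We claim that
\begin{equation}
\frac{j^{3/2}}{j-1}\le2\sqrt2\,z^{1/2-1/j}.\label{eq:num}
\end{equation}
For $2\le j\le5$, the left side is at most $2\sqrt2$ and $z>1$. For $j\ge6$, we have $L_j>\sqrt2$, so $z>3$. The inequality $\ln y\le\frac3ey^{1/3}$ then gives
\[
j<\frac{18}{e^2}\Big(\frac{4z}3\Big)^{2/3}+2<3z^{2/3}+z^{2/3}.
\]
So the left side of \eqref{eq:num} is at most $\frac65\sqrt j<2.4\,z^{1/3}$, which proves the claim.

Now use the mean value theorem, the bound $1+z/e\le z$, \eqref{eq:num}, and $jz=\Gamma$:
\[
(1+z/e)^{1-1/j}\ge1+\frac{j-1}{ej}z^{1-1/j}\ge1+\frac{\sqrt\Gamma}{2\sqrt2\,e}\ge1+\frac{\Gamma}{N-1}.
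\]
The last step uses $2\sqrt2\,e<8$ and (H1). By \eqref{eq:cross}, Lemma~\ref{lem:J}(d) and $sz_k\le\Gamma/(N-1)$,
\[
c_{j-1}L_{j-1}\ge\frac{j-1}j\ln(1+z/e)\ge\ln(1+sz_k)\ge sL_k.
\]
Lemma~\ref{lem:J}(c) gives $J_{j-1}(c_{j-1})\ge E^*$.

{\bf Condition (H2).} The condition reads $\kappa\Gamma\ge(1+\Gamma)^2$. Suppose $k\ge2$, and put $y=sz_k$. Then
\[
A(\Gamma,s/k)-A(z_k,s)=\frac{y(\Gamma-z_k)}{(1+\Gamma-y)(1+z_k-y)}\ge\frac{y\Gamma}{2(1+\Gamma)^2},
\]
while $h(z_k,s)\le sL_k\le y$. Hence $J_1(s/k)\ge J_k(s)$, and $(1,s/k)$ also attains $F(a^*)$. We may therefore take $k=1$. Then $j=1$, a case settled above.

{\bf Condition (H3).} From $u(1+z)\le1+uz\le1+z$ and $0\le A\le z$,
\begin{equation}
\tfrac12(sL_k+\ln u)\le J_k(s)\le\tfrac12sL_k+\frac G{4\sigma^2}.\label{eq:smallg}
\end{equation}
Let $g\to0$, and divide by $\frac12\ln(G/g)$. On this scale, $J_k(s)\le s+o(1)$ uniformly in $s$, and $J_k(s)\to s$ for each $s<1$. Hence $C_{N-1}$ tends to $1$ on this scale, and $s_{N-1}^*\to1$. The terms with $k\le N-2$ in $F(0)$ are at most $\frac{N-2}{N-1}+o(1)$ on the same scale.

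So for small $g$, we have $F(0)=C_{N-1}$ and $a=1-s_{N-1}^*\in(0,1/N]$. For this $a$, always $c_{N-1}=s_{N-1}^*$. Thus $E(a)\ge C_{N-1}=F(0)\ge E^*$.

\section{Proof of Lemma~\ref{lem:lower}}\label{app:lower}
Let $x_{(1)}(t)\ge x_{(2)}(t)$ be the two largest log-likelihoods. Then
\[
N\mathcal P^{\mathcal Z}_{\rm NC}(T)\ge\E_{\mathbb Q}\sum_{i\ne\hat\theta}e^{x_i(T)}\ge\E_{\mathbb Q}e^{x_{(2)}(T)}.
\]
We will choose numbers $s_t\in[0,1]$, each determined by $S_t$ and the history before slot $t$. Put $D_t=s_tY_t+J_{|S_t|}(s_t)$. Let $\widetilde{\mathbb P}$ be the law under which the policy is unchanged and $R_t$ has conditional density $e^{D_t}$ with respect to $Q$. Jensen's inequality gives
\begin{equation}
N\mathcal P^{\mathcal Z}_{\rm NC}(T)\ge\exp\widetilde\E\Big[x_{(2)}(T)-\sum_{t\le T}D_t\Big].\label{eq:jensen}
\end{equation}
Under $\widetilde{\mathbb P}$, each reward is conditionally $\mathcal N(\mu,2\sigma^2\mu)$ with $\mu\in[g,G]$. So $\widetilde\E Y_t^2$ is bounded by a constant that depends only on the model.

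The tilts come from online gradient descent~\cite{zinkevich}. Let $\mathcal K$ be a compact convex set of diameter at most $\sqrt2$. Start at any point of $\mathcal K$, and let $q_{t+1}$ be the Euclidean projection of $q_t-\delta_t/\sqrt T$ onto $\mathcal K$. For every sequence $(\delta_t)$, every $q\in\mathcal K$ and any number of steps,
\begin{equation}
\sum_t(q_t-q)\cdot\delta_t\le\sqrt T+\frac1{2\sqrt T}\sum_t\|\delta_t\|^2.\label{eq:ogd}
\end{equation}
This follows by expanding $\|q_{t+1}-q\|^2\le\|q_t-q-\delta_t/\sqrt T\|^2$ and summing.

Write $a=a^*$, $b=(1-a)/(N-1)\ge a$, and $v=-J_1'(1-a)\ge0$. Define the stopping time
\[
\tau=\min\{t\ge0:\ x_{(1)}(t)-x_{(2)}(t)\ge v(T-t)\}\le T.
\]
Let $i$ and $j$ be the first and second ranked beams at $\tau$, and put $d=x_i(\tau)-x_j(\tau)$. In slot $t$, each order statistic moves by at most $|Y_t|$. Hence the overshoot $\zeta=d-v(T-\tau)$ satisfies
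\[
0\le\zeta\le v+2\max_{t\le T}|Y_t|.
\]

{\bf Slots $t\le\tau$.} Take $\mathcal K=\{q\in[0,b]^N:\sum_lq_l=1\}$ and $\delta_t=Y_t\one_{S_t}$, and set $s_t=q_t\cdot\one_{S_t}$. Then $s_t\le|S_t|b$, so $J_{|S_t|}(s_t)\le F(a)=E^*$. If $|S_t|=N$, the same bound holds because $s_t=1$.

Apply \eqref{eq:ogd} to the vector $q\in\mathcal K$ with entry $a$ at $i$ and entries $b$ elsewhere. Since $q\cdot x(\tau)\le x_j(\tau)+ad$,
\begin{equation}
\sum_{t\le\tau}D_t\le E^*\tau+x_j(\tau)+ad+\Delta_1,\qquad\Delta_1=\sqrt T+\frac N{2\sqrt T}\sum_{t\le T}Y_t^2.\label{eq:ph1}
\end{equation}

{\bf Slots $t>\tau$.} Restart the descent with $\mathcal K=[0,1]$ and
\[
\delta_t=Y_t\big(\one\{i\in S_t\}-\one\{j\in S_t\}\big)+v.
\]
Set $s_t=q_t\one\{i\in S_t\}+(1-q_t)\one\{j\in S_t\}$, so that $s_t\in\{0,q_t,1-q_t,1\}$. Lemma~\ref{lem:J}(a,b) and the tangent to $J_1$ at $1-a$ give
\[
J_{|S_t|}(s_t)\le J_1\big(1-\min\{q_t,1-q_t\}\big)\le E^*+v(q_t-a).
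\]
Hence $D_t\le E^*-va+Y_t\one\{j\in S_t\}+q_t\delta_t$. By \eqref{eq:ogd}, for every $q\in[0,1]$,
\begin{equation}
\sum_{t>\tau}D_t\le(E^*-va)(T-\tau)+x_j(T)-x_j(\tau)+q\big(x_i(T)-x_j(T)-\zeta\big)+\Delta_2,\label{eq:ph2}
\end{equation}
where $\Delta_2=\sqrt T+\frac1{2\sqrt T}\sum_{t\le T}(|Y_t|+v)^2$.

Adding \eqref{eq:ph1} and \eqref{eq:ph2} gives, on every sample path and for every $q\in[0,1]$,
\[
\sum_{t\le T}D_t\le E^*T+qx_i(T)+(1-q)x_j(T)+(a-q)\zeta+\Delta_1+\Delta_2.
\]
Choose $q\in\{0,1\}$ to select $\min\{x_i(T),x_j(T)\}$, which is at most $x_{(2)}(T)$. Then
\[
x_{(2)}(T)-\sum_{t\le T}D_t\ge-E^*T-\zeta-\Delta_1-\Delta_2.
\]
Since $\widetilde\E Y_t^2$ is bounded and $\widetilde\E\max_t|Y_t|\le(\sum_t\widetilde\E Y_t^2)^{1/2}$, each of $\zeta,\Delta_1,\Delta_2$ has expectation $O(\sqrt T)$, uniformly over policies. Substituting into \eqref{eq:jensen} and absorbing $\ln N$ into $B'$ proves the lemma.

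\begin{thebibliography}{99}
\bibitem{wei} Y. Wei, Z. Zhong, and V. Y. F. Tan, ``Fast beam alignment via pure exploration in multi-armed bandits,'' arXiv:2210.12625.
\bibitem{ghatak} G. Ghatak, ``Best arm identification based beam acquisition in stationary and abruptly changing environments,'' arXiv:2307.05023.
\bibitem{karnin} Z. Karnin, T. Koren, and O. Somekh, ``Almost optimal exploration in multi-armed bandits,'' in \emph{Proc. ICML}, 2013.
\bibitem{parupudi} S. Parupudi and G. Ghatak, ``An algorithm for fixed budget best arm identification with combinatorial exploration,'' arXiv:2502.01429.
\bibitem{nav} S. Nitinawarat, G. Atia, and V. V. Veeravalli, ``Controlled sensing for multihypothesis testing,'' \emph{IEEE Trans. Autom. Control}, vol. 58, 2013; arXiv:1205.0858.
\bibitem{castanon} D. A. Casta\~n\'on, ``Optimal search strategies in dynamic hypothesis testing,'' \emph{IEEE Trans. Syst., Man, Cybern.}, vol. 25, 1995.
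\bibitem{doerks} H. Doerks, E. Ekstr\"om, and T. Tolonen-Weckstr\"om, ``The Brownian scanning problem over a fixed horizon,'' arXiv:2612.07553.
\bibitem{kaspi} Y. Kaspi, O. Shayevitz, and T. Javidi, ``Searching with measurement dependent noise,'' arXiv:1611.08959.
\bibitem{chiu} S.-E. Chiu and T. Javidi, ``Low complexity sequential search with size-dependent measurement noise,'' arXiv:2005.07814.
\bibitem{vfm} V. V. Veeravalli, G. Fellouris, and G. V. Moustakides, ``Quickest change detection with controlled sensing,'' arXiv:2310.17223.
\bibitem{baby} D. Baby, Y.-X. Wang, and R. Pyati, ``Fixed-budget target-time best-arm identification in temporally evolving bandits,'' arXiv:2612.45596.
\bibitem{berlekamp} E. R. Berlekamp, ``Block coding with noiseless feedback,'' Ph.D. dissertation, MIT, 1964.
\bibitem{zigangirov} K. Sh. Zigangirov, ``Upper bounds for the error probability for channels with feedback,'' \emph{Probl. Inf. Transm.}, vol. 6, 1970.
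\bibitem{dyachkov} A. G. D'yachkov, ``Upper bounds on the error probability for discrete memoryless channels with feedback,'' \emph{Probl. Inf. Transm.}, vol. 11, 1975.
\bibitem{nz} B. Nakibo\u{g}lu and L. Zheng, ``Upper bounds to error probability with feedback,'' in \emph{Proc. IEEE ISIT}, 2009.
\bibitem{zinkevich} M. Zinkevich, ``Online convex programming and generalized infinitesimal gradient ascent,'' in \emph{Proc. ICML}, 2003.
\bibitem{shiryaev} A. N. Shiryaev, ``On optimum methods in quickest detection problems,'' \emph{Theory Probab. Appl.}, vol. 8, 1963.
\bibitem{roberts} S. W. Roberts, ``A comparison of some control chart procedures,'' \emph{Technometrics}, vol. 8, 1966.
\bibitem{chernoff} H. Chernoff, ``A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations,'' \emph{Ann. Math. Statist.}, vol. 23, 1952.
\end{thebibliography}
\end{document}
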